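\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\VK}{\mathcal V_K}
\newcommand{\CK}{\overline C}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Average performance of the sparsest approximation\\ beyond the leading term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf AMS class:} 41A25, 41A45, 41A63, 52A38, 60D05.

\begin{abstract}
We consider the data in a ball of $\RR^N$ of radius $\theta$ that can be approximated within $\tau$ by $K$ atoms of a given dictionary. Malgouyres and Nikolova showed that, for arbitrary norms, the measure of this set is equivalent to $\CK_K\tau^{N-K}\theta^K$ as $\tau/\theta\to0$. In the same generality, we prove that it lies between $\CK_K\tau^{N-K}(\theta-\Gamma_K\tau)_+^K$ and $\CK_K\tau^{N-K}\theta^K$ for all $\tau$ and $\theta$, where $\Gamma_K$ is a condition number. We also compute the second term of its expansion.

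For Euclidean norms we then let the dimension, the sparsity and the tolerance vary together. For every dictionary with bounded restricted condition number and $K=o(N)$, we find the exact range in which the leading term is valid. For dictionaries close to a restricted isometry, we determine the exponential factor by which the union bound errs, with its sharp constant, up to the threshold beyond which most data have a $K$-sparse approximation.
\end{abstract}

\section{Introduction}

\subsection{The problem studied}

Let $(\psi_i)_{i\in I}$ be a family of $M$ vectors, called atoms, which spans $\RR^N$. Given a norm $\|.\|$ and a tolerance $\tau>0$, a sparsest approximation of a datum $d\in\RR^N$ is a solution of
\[
(\mathcal P_d):\qquad \text{minimize }\ \ell_0(\lambda)=\#\{i:\lambda_i\ne0\}\quad\text{subject to}\quad
\Big\|\sum_{i\in I}\lambda_i\psi_i-d\Big\|\le\tau .
\]
The optimal value $\val(\mathcal P_d)$ is the number of coefficients that a coder has to store. Malgouyres and Nikolova \cite{MN,MN09} proposed to assess a dictionary through the law of this number when $d$ is uniform in the ball of radius $\theta$ of a second norm $f$.

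Write $B$ and $F$ for the unit balls of $\|.\|$ and $f$, and $\VK$ for the set of distinct $K$-dimensional subspaces spanned by atoms. Any span of at most $K$ atoms lies in a member of $\VK$. Hence, as in \cite[Theorem 1]{MN},
\[
\mathcal I^\tau(K):=\{d:\val(\mathcal P_d)\le K\}=\bigcup_{V\in\VK}(V+\tau B).
\]
With $\LL^k$ the $k$-dimensional Lebesgue measure, put
\[
C_V=\LL^{N-K}(P_{V^\perp}B)\,\LL^K(V\cap F),\qquad \CK_K=\sum_{V\in\VK}C_V .
\]
The main result of \cite{MN}, its Theorem 2, asserts that for $\tau/\theta$ small enough
\begin{equation}\label{old}
\CK_K\tau^{N-K}(\theta-\hat\delta_K\tau)^K-\theta^N\varepsilon_0
\le\LL^N(\mathcal I^\tau(K)\cap\theta F)\le \CK_K\tau^{N-K}(\theta+\hat\delta_K\tau)^K .
\end{equation}
Here $\hat\delta_K$ compares the two norms, and $\varepsilon_0=O((\tau/\theta)^{N-K+1})$ is a sum over all pairs of members of $\VK$. This identifies the leading term. It does not give the next one, nor how small $\tau/\theta$ really has to be when $N$, $K$ and $M$ are large.

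\subsection{Our contribution}

Put $t=\tau/\theta$ and let $1\le K\le N-1$. We improve \eqref{old} in three ways.

\begin{itemize}
\item For all norms, all dictionaries and all $\tau,\theta>0$, Theorem \ref{bounds} gives
\[
\CK_K\tau^{N-K}(\theta-\Gamma_K\tau)_+^K\le\LL^N(\mathcal I^\tau(K)\cap\theta F)\le\CK_K\tau^{N-K}\theta^K .
\]
There is no additive error. If the atoms have norm one, $f\le\Delta\|.\|$, and each atom is at distance at least $\kappa$ from the span of any $2K-1$ others, then $\Gamma_K\le\Delta(1+2K/\kappa)$, whatever $N$ and $M$ are. In general this estimate cannot be lowered by more than a factor $4$.

\item For all norms and all dictionaries, Theorem \ref{second} gives
\[
\theta^{-N}\LL^N(\mathcal I^\tau(K)\cap\theta F)=\CK_Kt^{N-K}-(D_K+E_K)\,t^{N-K+1}+o(t^{N-K+1}),
\]
with explicit constants $D_K>0$ and $E_K\ge0$. The expansion continues to every order when $f$ is smooth. This carries out the two refinements proposed in the conclusion of \cite{MN}. The density proportional to $e^{-f}$, also proposed there, is treated in Corollary \ref{stat}.

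\item For Euclidean norms, $K=o(N)$, and every dictionary with restricted isometry constant bounded away from $1$, the leading term is an equivalent of the measure \emph{if and only if}
\[
t^2\Big(K+\frac{K^3\log M}{N}\Big)\to0
\]
(Corollary \ref{range}). Theorem \ref{high} describes what happens outside this range. When the restricted isometry constant tends to $0$,
\[
\PP(\val(\mathcal P_d)\le K)=U(t)\,\Phi_K(x)^{1+o(1)} .
\]
Here $U(t)$ is the union bound, and $x$ is the explicit rescaling \eqref{defx} of the tolerance. The number $\Phi_K(x)$ is the proportion of the unit ball of $\RR^K$ on which all coordinates have modulus at least $x/\sqrt K$. The formula is uniform for $x\le1-\varepsilon$, while for $x\ge1+\varepsilon$ the probability tends to $1$.
\end{itemize}

We also show that the explicit value of $\varepsilon_0$ in the arXiv version of \cite{MN} is too small for some dictionaries (Remark \ref{counter}). The leading term found there is correct. No proof below uses \eqref{old}.

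\subsection{Relation to other estimates}

The constant $\CK_K$ is an anisotropic Minkowski content. Fry\v s \cite{Frys} has established the corresponding first-order formula for all compact rectifiable sets. Higher-order terms are classical for tubes around smooth manifolds, but a union of subspaces has critical radius zero. In that situation Takemura and Kuriki \cite{TK} showed that, in general, only the main term of the formal tube expansion is valid. Theorem \ref{second} supplies the correct following terms for unions of subspaces and arbitrary norms.

In the Euclidean setting, Ak\c cakaya and Tarokh \cite{AT} and Mulayoff and Michaeli \cite{MM} use the union bound to limit the performance of every dictionary. The latter authors obtain converse bounds with block-diagonal dictionaries, chosen to get around the intersections between subspaces. Theorem \ref{high} measures the effect of these intersections for a given dictionary. For $K=1$ and a fixed dimension, the relative error of the union bound is studied by Kuriki and Spodarev \cite{KS}. Fan, Shao and Zhou \cite{FSZ} approximate the law of the closely related maximum spurious correlation for random designs. Their Gaussian approximation has an additive error, so it concerns the threshold $x\approx1$. Our estimates are multiplicative and concern the small probabilities below it.

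Two ingredients are borrowed. Lemma \ref{plank} is a volume form of Bang's lemma \cite{Bang}, due to Bakaev and Polyanskii \cite[Lemma 5]{BP}. Lemma \ref{nearest} combines an exchange condition of the kind introduced by Beck and Eldar \cite{BE} with a standard restricted strong convexity argument. We include both short proofs.

\subsection{Notations}

Throughout, $1\le K\le N-1$, $n=N-K$ and $t=\tau/\theta$. We set
\[
m_K(t)=\LL^N(\mathcal I^t(K)\cap F),\qquad p_K(t)=m_K(t)/\LL^N(F),\qquad \Delta=\max_{w\in B}f(w).
\]
By homogeneity, $\LL^N(\mathcal I^\tau(K)\cap\theta F)=\theta^Nm_K(t)$, and $p_K(t)=\PP(\val(\mathcal P_d)\le K)$ for $d$ uniform in $\theta F$.

The distance $\dist$ refers to $\|.\|$. The Euclidean norm is $|.|$, the orthogonal projection onto $V$ is $P_V$, and $V_J$ is the span of $(\psi_j)_{j\in J}$. The measure $\LL^0$ is the counting measure, and $a_+=\max(a,0)$. Finally, $f'(v;u)=\lim_{s\downarrow0}(f(v+su)-f(v))/s$, which exists by convexity.

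\section{Measuring sections and separated subsets}

\subsection{Preliminary results}

For a subspace $W$ of dimension $k$ and $u\in\RR^N$, let $A_W(u)=\LL^k(F\cap(W+u))$.

\begin{lemma}\label{section}
The function $A_W$ has the following properties.
\begin{itemize}
\item[(i)] $A_W(u)\le A_W(0)$ for all $u$, and $A_W(u)\ge(1-f(u))^kA_W(0)$ if $f(u)<1$.
\item[(ii)] If $k\ge1$, then $\displaystyle\lim_{t\downarrow0}\frac{A_W(0)-A_W(tu)}t=k\int_{W\cap F}f'(v;u)\,dv$.
\item[(iii)] If $f$ is $\mathcal C^j$ away from $0$, with $j\ge1$, then $A_W$ is $\mathcal C^j$ near $0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k=0$, $A_W$ is the indicator of $F$ and the claims are clear. Let $k\ge1$.

\emph{Assertion (i).} The convex set $S=\{w\in W:w+u\in F\}$ satisfies $\frac12(S-S)\subset W\cap F$. The Brunn--Minkowski inequality then gives $\LL^k(S)\le A_W(0)$. If $f(u)<1$, then $S$ contains $(1-f(u))(W\cap F)$.

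\emph{Assertion (ii).} Let $\zeta\in W$, $f(\zeta)=1$ and $f(u)<1$. The set $\{\rho\ge0:f(\rho\zeta+u)\le1\}$ is an interval $[0,\rho(\zeta,u)]$, with $|\rho(\zeta,u)-1|\le f(u)$. In polar coordinates,
\begin{equation}\label{polar}
A_W(u)=\int_{W\cap F}\rho\big(v/f(v),u\big)^k\,dv .
\end{equation}
For $\rho=\rho(\zeta,tu)$ we have $1=\rho f(\zeta+tu/\rho)=\rho+tf'(\zeta;u)+o(t)$. Since $f'(v;u)=f'(v/f(v);u)$, dominated convergence gives the limit.

\emph{Assertion (iii).} At $u=0$, the derivative of $f(\rho\zeta+u)$ in $\rho$ equals $1$. By the implicit function theorem and compactness, $\rho$ is $\mathcal C^j$ in $(\zeta,u)$ for $u$ in a fixed neighborhood of $0$. We can therefore differentiate under the integral in \eqref{polar}.
\end{proof}

\begin{lemma}[\cite{Bang,BP}]\label{plank}
Let $V$ be a subspace of dimension $K$, equipped with any inner product $(.,.)$. Let $z_1,\dots,z_l\in V\setminus\{0\}$, and let $\gamma=\max f(\sum_i\pm z_i)$, the maximum being over all signs. For $a,b>0$,
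\[
\LL^K\big\{v\in V: f(v)\le a,\ |(v,z_i)|>b\,(z_i,z_i)\text{ for all }i\big\}\ge(a-b\gamma)_+^K\,\LL^K(V\cap F).
\]
\end{lemma}

\begin{proof}
Assume $a>b\gamma$. Order the finite set of vectors $z=b\sum_i\pm z_i$. For $v\in V$, let $z(v)$ be the first one that maximizes $(v+z,v+z)$, and put $T(v)=v+z(v)$. Reversing the $i$th sign cannot increase this quantity. This yields $|(T(v),z_i)|\ge b(z_i,z_i)$.

Adding the maximality inequalities at $v$ and $v'$ gives $(v-v',z(v)-z(v'))\ge0$, so $T$ is injective. It is a translation on each of finitely many Borel pieces, so it preserves measure. It maps $(a-b\gamma)(V\cap F)$ into $aF$. Finally, the cases of equality $|(v,z_i)|=b(z_i,z_i)$ form a null set.
\end{proof}

\subsection{A condition number for the dictionary}

Let $V\in\VK$. Say that nonzero vectors $z_1,\dots,z_l\in V$ \emph{separate} $V$ if, for some inner product on $V$, the following holds: for each $V'\in\VK\setminus\{V\}$ there is an index $i$ such that
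\begin{equation}\label{sep}
|(v,z_i)|\le(z_i,z_i)\dist(v,V')\qquad\text{for all }v\in V .
\end{equation}
Let $\gamma_V$ be the infimum of $\max f(\sum_i\pm z_i)$ over all separating families, and define
\begin{equation}\label{Gamma}
\Gamma_K=\Delta+2\max_{V\in\VK}\gamma_V .
\end{equation}
For $V'\ne V$, put $\gap(V,V')=\max_{v\in V\cap F}\dist(v,V')>0$.

\begin{proposition}\label{cond}
\begin{itemize}
\item[(i)] For every dictionary, $\gamma_V\le\sqrt K\sum_{V'\ne V}\gap(V,V')^{-1}$. In particular $\Gamma_K<\infty$.
\item[(ii)] Suppose that $\|\psi_i\|=1$ for all $i$, and that each atom is at distance at least $\kappa>0$ from every span of at most $2K-1$ other atoms. Then
\[
\Gamma_K\le\Delta+\frac2\kappa\max_{\#J=K}\max_\pm f\Big(\sum_{j\in J}\pm\psi_j\Big)\le\Delta\Big(1+\frac{2K}\kappa\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Assertion (i).} John's theorem provides an inner product on $V$ with $f(v)^2\le(v,v)\le Kf(v)^2$. Fix $V'\neq V$. By the Hahn--Banach theorem, some linear form $(.,a)$ on $V$ is bounded in modulus by the seminorm $\dist(.,V')$ and takes the value $\gap(V,V')$ at a point of $V\cap F$. Thus $K(a,a)\ge\gap(V,V')^2$. The vector $z=a/(a,a)$ satisfies \eqref{sep}, and $f(z)\le\sqrt K/\gap(V,V')$. Take one such vector for each $V'$.

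\emph{Assertion (ii).} For $V=V_J$ with $\#J=K$, take $z_j=\psi_j/\kappa$, $j\in J$, and the inner product that makes these vectors orthonormal. If $V'=V_{J'}$ with $\#J'=K$, choose $j\in J\setminus J'$. For $v=\sum_{i\in J}\lambda_i\psi_i$ we have $\dist(v,V')\ge\kappa|\lambda_j|=|(v,z_j)|$.
\end{proof}

\section{The intersection of any number of cylinders}

For a nonempty $S\subset\VK$, define
\[
W_S=\bigcap_{V\in S}V,\qquad k_S=\dim W_S,\qquad Q_S=W_S^\perp\cap\bigcap_{V\in S}(V+B).
\]
In particular, $Q_{\{V\}}=P_{V^\perp}B$.

\begin{proposition}\label{inter}
The set $Q_S$ is the unit ball of a norm on $W_S^\perp$. For every $t>0$,
\[
\LL^N\Big(F\cap\bigcap_{V\in S}(V+tB)\Big)=t^{N-k_S}\int_{Q_S}A_{W_S}(tu)\,du .
\]
\end{proposition}

\begin{proof}
The function $\max_{V\in S}\dist(.,V)$ is a seminorm with kernel $W_S$. Its restriction to $W_S^\perp$ is thus a norm, with unit ball $Q_S$. Its sublevel set at height $t$ in $\RR^N$ is $W_S+tQ_S$. The formula follows from Fubini's theorem.
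\end{proof}

\begin{remark}\label{counter}
The size of $Q_S$ depends on the angles between the subspaces. Take $N=2$, $K=1$, Euclidean norms, and two atoms at angle $\alpha$. Then $Q_{\mathcal V_1}$ is a rhombus of area $4/\sin\alpha$, whereas Proposition 2 of the arXiv version of \cite{MN} would bound this area by $4\pi$. The orthogonal decomposition used in that proof is not available for oblique subspaces.

For $\theta=1$ and $\tau=1/10$, the lower bound \eqref{old} as printed there equals $8\tau(1-\tau)-8\pi\tau^2>0.46$. As $\alpha\to0$, the true measure tends to that of a single strip in the disc, which is less than $0.4$. A lower bound of this type must therefore involve the conditioning of the dictionary, as $\Gamma_K$ does.
\end{remark}

\section{Sets of data approximated by at most $K$ atoms}

\begin{theorem}\label{bounds}
For any two norms, any dictionary and all $\tau,\theta>0$,
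\[
\CK_K\,\tau^{N-K}(\theta-\Gamma_K\tau)_+^K\ \le\ \LL^N(\mathcal I^\tau(K)\cap\theta F)\ \le\ \CK_K\,\tau^{N-K}\theta^K,
\]
where $\Gamma_K$ is defined in \eqref{Gamma} and estimated in Proposition \ref{cond}.
\end{theorem}

\begin{remark}
Let both norms be the $\ell_1$ norm, take the canonical basis, and let $K=N-1$. Then $\Delta=\kappa=1$, so $\Gamma_K\le2K+1$. On the other hand,
\[
p_K(t)=\PP\big(\min_i|d_i|\le t\big)=1-(1-Nt)_+^N=N^2t\Big(1-\frac{K(K+1)}2t+O(t^2)\Big).
\]
Hence no constant smaller than $(K+1)/2$ can replace $\Gamma_K$.
\end{remark}

\begin{proof}
By homogeneity we take $\theta=1$ and $\tau=t$.

\emph{Upper bound.} By Proposition \ref{inter} and Lemma \ref{section}(i), $\LL^N(F\cap(V+tB))\le C_Vt^n$. Sum over $V\in\VK$.

\emph{Lower bound.} Assume $\Gamma_Kt<1$. For $V\in\VK$, put
\[
\Omega_V=\{v\in V: f(v)\le1-\Delta t,\ \dist(v,V')>2t\text{ for all }V'\in\VK\setminus\{V\}\}.
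\]
Apply Lemma \ref{plank} to a separating family, with $a=1-\Delta t$ and $b=2t$. By \eqref{sep}, the set measured there lies in $\Omega_V$. Optimizing over the family gives
\[
\LL^K(\Omega_V)\ge(1-\Gamma_Kt)^K\LL^K(V\cap F).
\]
The sets $\Omega_V+tB$ are $\sigma$-compact, pairwise disjoint, and contained in $\mathcal I^t(K)\cap F$. For each $u\in P_{V^\perp}(tB)$, the slice $(\Omega_V+tB)\cap(V+u)$ contains a translate of $\Omega_V$. Hence $\LL^N(\Omega_V+tB)\ge C_Vt^n(1-\Gamma_Kt)^K$. Summing over $V$ completes the proof.
\end{proof}

We turn to the second term. Let $\mathcal W$ be the set of subspaces of dimension $K-1$ that are the intersection of two members of $\VK$. They need not be spanned by atoms. For $W\in\mathcal W$ and $u\in W^\perp$, let
\[
\nu_W(u)=\#\{V\in\VK: V\supset W,\ \dist(u,V)\le1\}.
\]
The overlap constant and the boundary constant are
\begin{align*}
D_K&=\sum_{W\in\mathcal W}\LL^{K-1}(W\cap F)\int_{W^\perp}(\nu_W(u)-1)_+\,du,\\
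E_K&=K\sum_{V\in\VK}\int_{P_{V^\perp}B}\int_{V\cap F}f'(v;u)\,dv\,du .
\end{align*}

\begin{theorem}\label{second}
Let the two norms and the dictionary be arbitrary.
\begin{itemize}
\item[(i)] For every $t>0$,
\begin{equation}\label{exact}
m_K(t)=\sum_{\emptyset\ne S\subset\VK}(-1)^{\#S-1}\,t^{N-k_S}\int_{Q_S}A_{W_S}(tu)\,du .
\end{equation}
\item[(ii)] We have $0<D_K<\infty$, $0\le E_K<\infty$, and as $t\to0$
\begin{equation}\label{two}
m_K(t)=\CK_Kt^{N-K}-(D_K+E_K)\,t^{N-K+1}+o(t^{N-K+1}).
\end{equation}
\item[(iii)] If $f$ is $\mathcal C^j$ away from $0$, with $j\ge1$, then $E_K=0$ and $t^{K-N}m_K(t)$ extends to a $\mathcal C^j$ function on some interval $[0,t_0)$. For $j\ge2$, the remainder in \eqref{two} is $O(t^{N-K+2})$.
\end{itemize}
\end{theorem}

\begin{remark}
Smoothness of $f$ removes the first-order boundary effect, as anticipated in \cite{MN}. Since $D_K>0$, however, the error of the one-term formula has exact order $t^{N-K+1}$ for every model.
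\end{remark}

\begin{proof}
\emph{Assertion (i).} Combine inclusion--exclusion with Proposition \ref{inter}.

\emph{Assertion (ii).} We sort the terms of \eqref{exact} by $k_S$. Those with $k_S=K$ are the singletons. By Lemma \ref{section}(i), the difference quotient in Lemma \ref{section}(ii) lies between $0$ and $Kf(u)A_V(0)$. By dominated convergence, these terms add up to $\CK_Kt^n-E_Kt^{n+1}+o(t^{n+1})$, and $0\le E_K<\infty$.

The terms with $k_S\le K-2$ are $O(t^{n+2})$.

We have $k_S=K-1$ exactly when $S$ consists of at least two subspaces containing a common $W\in\mathcal W$, and then $W_S=W$. For $u\in W^\perp$,
\[
\sum_{S:\,W_S=W}(-1)^{\#S-1}\mathbf 1_{Q_S}(u)=\sum_{j\ge2}(-1)^{j-1}\binom{\nu_W(u)}j=-(\nu_W(u)-1)_+ .
\]
This function is bounded and has compact support. Since $A_W(tu)\to A_W(0)$, these terms add up to $-D_Kt^{n+1}+o(t^{n+1})$, and $D_K<\infty$.

Finally, $K+1$ independent atoms produce an element $W$ of $\mathcal W$. As $\nu_W\ge2$ near the origin, $D_K>0$.

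\emph{Assertion (iii).} Here $f'(v;u)$ is linear in $u$ for $v\ne0$, and $P_{V^\perp}B$ is symmetric. Thus $E_K=0$. The rest follows from \eqref{exact}, Lemma \ref{section}(iii) and the compactness of each $Q_S$.
\end{proof}

\section{Statistical consequences}

We put $\CK_0=\LL^N(B)$, so that $m_0(t)=\CK_0t^N$ for small $t$.

\begin{corollary}\label{stat}
Let the two norms and the dictionary be arbitrary.
\begin{itemize}
\item[(i)] If $d$ is uniform in $\theta F$, then as $t\to0$
\begin{align*}
\PP(\val(\mathcal P_d)=K)&=\frac{\CK_Kt^{n}-(D_K+E_K+\CK_{K-1})t^{n+1}}{\LL^N(F)}+o(t^{n+1}),\\
\EE\val(\mathcal P_d)&=N-\frac{\CK_{N-1}}{\LL^N(F)}\,t+\frac{D_{N-1}+E_{N-1}-\CK_{N-2}}{\LL^N(F)}\,t^2+o(t^2).
\end{align*}
\item[(ii)] If $d$ has density proportional to $e^{-f}$, then for every $\tau>0$
\[
e^{-\Gamma_K\tau}\le\frac{N!\,\LL^N(F)}{K!\,\CK_K\,\tau^{N-K}}\ \PP(\val(\mathcal P_d)\le K)\le1 .
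\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), insert \eqref{two} in $p_K-p_{K-1}$ and in $\EE\val(\mathcal P_d)=N-\sum_{K=0}^{N-1}p_K(t)$.

For (ii), every Borel set $A$ satisfies $\int_Ae^{-f}=\int_0^\infty e^{-\theta}\LL^N(A\cap\theta F)\,d\theta$. The total mass is thus $N!\,\LL^N(F)$. Apply Theorem \ref{bounds} and the identity $\int_0^\infty e^{-\theta}(\theta-a)_+^Kd\theta=K!\,e^{-a}$, valid for $a\ge0$.
\end{proof}

\section{Euclidean norms in high dimension}

From now on $\|.\|=f=|.|$, $\theta=1$ and $0<t<1$. We assume the restricted isometry property \cite{CT}: for some $\delta\in(0,1)$,
\begin{equation}\label{rip}
(1-\delta)|\lambda|^2\le\Big|\sum_i\lambda_i\psi_i\Big|^2\le(1+\delta)|\lambda|^2\qquad\text{whenever }\ell_0(\lambda)\le2K+1 .
\end{equation}
Rescaling the atoms does not change $\val(\mathcal P_d)$, so this amounts to a bound on the restricted condition number. It holds for orthonormal bases, and for unit atoms with coherence at most $\delta/(2K)$.

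The subspaces $V_J$, $\#J=K$, are now distinct. The union bound for $p_K(t)$ is
\begin{equation}\label{U}
U(t)=\binom MK\PP(\dist(d,V_J)\le t)=\frac{\CK_K}{\LL^N(F)}\int_0^tn s^{n-1}(1-s^2)^{K/2}\,ds .
\end{equation}
We shall see that the ratio $p_K(t)/U(t)$ is governed by the parameter $x$ defined by
\begin{equation}\label{defx}
h=\sqrt{\frac KN}\,\frac t{\sqrt{1-t^2}},\qquad r=\min\{K,\lceil Kh\rceil\},\qquad L=\log\frac Mr,\qquad x=h\sqrt{2L}.
\end{equation}
The reason is that a subspace is the nearest one roughly when its smallest coefficient exceeds the largest correlation of the residual with an atom. We study these two quantities in turn.

\subsection{The smallest coefficient}

Let $G$ be a symmetric $K\times K$ matrix with spectrum in $[1-\delta,1+\delta]$, and let $|z|_G^2=\langle Gz,z\rangle$. For $\lambda$ uniform in $\{|\lambda|_G\le1\}$ and $y\ge0$, define
\[
\Phi_G(y)=\PP\big(\min_j|\lambda_j|\ge y/\sqrt K\big).
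\]
We write $\Phi_K$ when $G$ is the identity. With $\zeta$ uniform on the unit sphere of $\RR^K$, put $b_K=\sqrt K\,\EE|\zeta_1|$. Then $\sqrt{2/\pi}\le b_K\le1$, and $b_K\to\sqrt{2/\pi}$ as $K\to\infty$.

\begin{lemma}\label{small}
\begin{itemize}
\item[(i)] For all $y\ge0$, $\Phi_G(y)\ge(1-\sqrt2\,y)_+^K$ and $\Phi_G(y)\ge1-\sqrt{1+\delta}\,b_KKy$.
\item[(ii)] For all $y\ge0$, $\Phi_K(y)\le e^{-b_KKy}$ and $\Phi_G(y)\le e^{-c_\delta Ky}$, where $c_\delta\in(0,1)$ depends only on $\delta$.
\item[(iii)] For each $y_0\in(0,1)$ there are $C,\delta_1>0$, depending only on $y_0$, such that for $\delta\le\delta_1$ and $y,y'\in[0,y_0]$,
\[
|\log\Phi_G(y)-\log\Phi_K(y')|\le CK(\delta y+|y-y'|),\qquad -\log\Phi_K(y)\le K(b_Ky+Cy^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\sigma(z)=(\sign z_j)_j/\sqrt K$. The map $z\mapsto z+y\sigma(z)$ translates each orthant into itself. Up to null sets, its image is $\{\min_j|\lambda_j|\ge y/\sqrt K\}$. Hence
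\begin{equation}\label{shift}
\Phi_G(y)=\frac{\LL^K\{z:|z+y\sigma(z)|_G\le1\}}{\LL^K\{z:|z|_G\le1\}} .
\end{equation}
Write $z=\rho\,G^{-1/2}\zeta$ with $|\zeta|=1$ and $\rho>0$. Set $\sigma=\sigma(z)$, $b=\langle G^{1/2}\zeta,\sigma\rangle$ and $s=|\sigma|_G^2$, which depend only on $\zeta$. The constraint in the numerator reads $\rho^2+2\rho yb+y^2s\le1$. If $(1+\delta)y^2<1$, polar coordinates give
\begin{equation}\label{rho}
\Phi_G(y)=\EE\,\varrho(y,b,s)^K,\qquad \varrho(y,b,s)=\sqrt{1-y^2s+y^2b^2}-yb .
\end{equation}

\emph{Assertion (i).} The first bound follows from \eqref{shift} and $|\sigma|_G\le\sqrt2$. For the second, let $\xi$ be uniform in the unit ball. Each $\lambda_j$ has the law of $a_j\xi_1$ for some $a_j\ge(1+\delta)^{-1/2}$. The density of $\xi_1$ is largest at $0$, where it equals $\sqrt K\,b_K/2$. A union bound over $j$ concludes.

\emph{Assertion (ii).} Let $v_O(y)$ be the contribution of an orthant $O$ to the numerator of \eqref{shift}. It is the volume of the slice at height $y$ of a convex set, so it is log-concave by the Brunn--Minkowski inequality. By the computation leading to \eqref{rho}, its logarithmic derivative at $0$ is $-K\bar b$, where $\bar b=\EE(b\mid G^{-1/2}\zeta\in O)$. Therefore
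\[
v_O(y)\le v_O(0)\,e^{-K\bar by}\qquad\text{for all }y\ge0.
\]
For the identity matrix, $\bar b=b_K$. It remains to prove $\bar b\ge c_\delta$ in general.

After changing signs, we may assume that $O$ is the positive orthant. Let $Z$ have density proportional to $e^{-|z|_G^2/2}$ on $O$. Then $Z=RG^{-1/2}\zeta$, where $\zeta$ has the conditional law above and $R$ is an independent $\chi_K$ variable. Thus
\begin{equation}\label{stein}
\EE\sum_j(GZ)_j=\sqrt K\,\bar b\ \EE R,\qquad \EE R\le\sqrt K,\qquad\EE|Z|^2\le\frac K{1-\delta}.
\end{equation}
Put $w_j=\sum_{k\ne j}G_{jk}Z_k$. Given the other coordinates, $Z_j$ has density proportional to $e^{-G_{jj}z^2/2-w_jz}$ on $(0,\infty)$. The conditional mean of $(GZ)_j=G_{jj}Z_j+w_j$ is therefore
\[
\Big(\int_0^\infty e^{-G_{jj}z^2/2-w_jz}dz\Big)^{-1}\ge\sqrt{\frac{1-\delta}{2\pi}}\ \exp\Big(-\frac{w_j^2}{2(1-\delta)}\Big).
\]
The off-diagonal part of $G$ has operator norm at most $2$, so $\EE\sum_jw_j^2\le4K/(1-\delta)$. Jensen's inequality and \eqref{stein} now give
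\[
\bar b\ge c_\delta:=\sqrt{\frac{1-\delta}{2\pi}}\ e^{-2/(1-\delta)^2}.
\]

\emph{Assertion (iii).} Choose $\delta_1\le1/2$ with $(1+\delta_1)y_0^2<1$. The function $\log\varrho$ is smooth on the compact set $\{0\le y\le y_0,\ |b|\le2,\ |s-1|\le\delta_1\}$ and vanishes for $y=0$. So its derivative in $y$ is $O(1)$, and its derivatives in $b$ and $s$ are $O(y)$. Moreover $|s-1|\le\delta$ and, with absolute implied constants,
\[
b=\langle G^{-1/2}\zeta,\sigma\rangle+O(\delta)=\frac{\|G^{-1/2}\zeta\|_{\ell_1}}{\sqrt K}+O(\delta)=\frac{\|\zeta\|_{\ell_1}}{\sqrt K}+O(\delta).
\]
For the identity, $s=1$ and $b=\|\zeta\|_{\ell_1}/\sqrt K$. Comparing the two integrands in \eqref{rho} at each $\zeta$ gives the first inequality. The second follows from Jensen's inequality and $\log\varrho=-yb+O(y^2)$.
\end{proof}

\subsection{The nearest subspace}

Fix $J$ with $\#J=K$, and let $G$ be the Gram matrix of $(\psi_j)_{j\in J}$. For $d$ in the open unit ball, write
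\[
d=\sum_{j\in J}\lambda_j\psi_j+u,\quad u\in V_J^\perp,\qquad
\underline\lambda=\min_{j\in J}|\lambda_j|,\qquad \mu=\max_{i\in I}|\langle u,\psi_i\rangle|,\qquad X=\frac{\sqrt K\,\mu}{\sqrt{1-|u|^2}} .
\]

\begin{lemma}\label{nearest}
If $\underline\lambda\ge\mu/(1-\delta)$, then $V_J$ is a member of $\VK$ nearest to $d$. Conversely, if $V_J$ is nearest to $d$, then $\underline\lambda\ge\mu/(1+\delta)$.
\end{lemma}

\begin{proof}
Let $\lambda'$ be supported in $J'$, with $\#J'=K$, and let $k=\#(J\setminus J')=\#(J'\setminus J)$. By \eqref{rip},
\begin{align*}
\Big|d-\sum_i\lambda_i'\psi_i\Big|^2-|u|^2
&\ge(1-\delta)\sum_{j\in J\setminus J'}\lambda_j^2+\sum_{i\in J'\setminus J}\big((1-\delta)\lambda_i'^2-2\mu|\lambda_i'|\big)\\
&\ge k\Big((1-\delta)\underline\lambda^2-\frac{\mu^2}{1-\delta}\Big).
\end{align*}
This proves the first claim.

For the second, assume $\mu>0$, so that $\mu$ is attained at some $i\notin J$. Remove an atom of $J$ whose coefficient has modulus $\underline\lambda$, and add $\psi_i$ with coefficient $\langle u,\psi_i\rangle/(1+\delta)$. By \eqref{rip}, the squared error increases by at most $(1+\delta)\underline\lambda^2-\mu^2/(1+\delta)$. This number must be nonnegative.
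\end{proof}

Let $\PP_J$ and $\EE_J$ refer to the uniform law on the unit ball conditioned on $|u|\le t$. Let $\pi_J$ be the $\PP_J$-probability that $V_J$ is nearest to $d$. Distinct subspaces have distinct squared distance functions, which are quadratic forms. The nearest subspace is therefore almost surely unique, and
\begin{equation}\label{avg}
\frac{p_K(t)}{U(t)}=\binom MK^{-1}\sum_{\#J=K}\pi_J .
\end{equation}
Given $u$, the vector $\lambda/\sqrt{1-|u|^2}$ is uniform in $\{|z|_G\le1\}$. Lemma \ref{nearest} thus gives
\begin{equation}\label{sandwich}
\EE_J\,\Phi_G\Big(\frac X{1-\delta}\Big)\le\pi_J\le\EE_J\,\Phi_G\Big(\frac X{1+\delta}\Big).
\end{equation}

\subsection{The largest correlation of the residual}

The expectations in \eqref{sandwich} can be exponentially small, so we need more than the typical value of $X$. We use the following classical facts, for which see \cite{Ver} and \cite{Sidak}. Let $g$ be a standard Gaussian vector in dimension $k$, and let $(g_i)_{i\le l}$ be any centered Gaussian family.
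\begin{itemize}
\item[(G1)] If $H$ is $a$-Lipschitz, then $\PP(H(g)\le\EE H(g)-s)\le e^{-s^2/(2a^2)}$ for $s\ge0$. Also $\PP(|g|^2\le k)\ge1/2$, and $\EE|g|\sim\sqrt k$ as $k\to\infty$.
\item[(G2)] (Sudakov--Fernique) If $\EE(g_i-g_j)^2\ge2a^2$ for $i\ne j$, then $\EE\max_ig_i\ge(1-o(1))\,a\sqrt{2\log l}$, where $o(1)$ depends only on $l\to\infty$.
\item[(G3)] (\v Sid\'ak) $\PP(\max_i|g_i|\le s)\ge\prod_i\PP(|g_i|\le s)$.
\item[(G4)] If $\EE g_i^2\le a^2$ for all $i$, then $\EE\max_i|g_i|\le a\sqrt{2\log(2l)}$.
\end{itemize}

In the next two lemmas, $\delta\in(0,1)$ and $\eta\in(0,1/2)$ are fixed, and $K/N$ is smaller than a constant depending only on them. Limits are taken as $K/N\to0$, uniformly in all other data. Since $M\ge N$, we have $\log(M/r)\to\infty$ for $1\le r\le K$.

\begin{lemma}\label{blocks}
Let $\#J\le K$, let $r$ be any integer with $1\le r\le K$, and put $L=\log(M/r)$. Define
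\[
H_r(w)=\max_{S\subset I,\ \#S=r}\ \frac1r\sum_{i\in S}\langle w,\psi_i\rangle .
\]
If $\omega$ is uniform on the unit sphere of $V_J^\perp$, then
\[
\PP\Big(\sqrt N\,H_r(\omega)\le(1-\eta)\sqrt{2(1-\delta)L}\Big)\le2e^{-\eta^2(1-\delta)rL/8}.
\]
\end{lemma}

\begin{proof}
Let $g$ be standard Gaussian in $V_J^\perp$. For distinct $i,i'\notin J$, \eqref{rip} gives
\[
\EE\langle g,\psi_i-\psi_{i'}\rangle^2=\dist(\psi_i-\psi_{i'},V_J)^2\ge2(1-\delta).
\]
Choose $r$ disjoint blocks in $I\setminus J$, each of size at least $M/(2r)$. Selecting the best index in each block and using (G2), we get $\EE H_r(g)\ge(1-\eta/2)\sqrt{2(1-\delta)L}$.

By \eqref{rip}, $H_r$ is $\sqrt{2/r}$-Lipschitz. With $s=(1-\eta)\sqrt{2(1-\delta)L}$, (G1) yields
\[
\PP(H_r(g)\le s)\le e^{-\eta^2(1-\delta)rL/8}.
\]
Finally, take $\omega=g/|g|$. The events $\{\sqrt NH_r(\omega)\le s\}$ and $\{|g|\le\sqrt N\}$ are independent, and together they imply $H_r(g)\le s$. The second has probability at least $1/2$.
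\end{proof}

\begin{lemma}\label{resid}
Let $\#J=K$, let $h,r,L,x$ be given by \eqref{defx}, and assume $x\le1$.
\begin{itemize}
\item[(i)] $\PP_J\big(X<(1-\eta)\sqrt{1-\delta}\;x\big)\le\eta\,e^{-Kx/\eta}$.
\item[(ii)] If $Kx\ge\eta$, then $\PP_J\big(X\le(1+\eta)\sqrt{1+\delta}\;x\big)\ge e^{-\eta Kx}$.
\item[(iii)] If $Kx<\eta$, then $\EE_JX\le(1+\eta)\sqrt{1+\delta}\;x$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $L\to\infty$, we have $h\le x$, $h\to0$ and $r=\lceil Kh\rceil$. Put
\[
q=\frac{|u|}{\sqrt{1-|u|^2}},\qquad q_t=\frac t{\sqrt{1-t^2}},\qquad\omega=\frac u{|u|},\qquad Y=\sqrt N\max_i|\langle\omega,\psi_i\rangle| .
\]
Then $X=hYq/q_t\le hY$. The direction $\omega$ is uniform on the sphere of $V_J^\perp$. By a change of variable in \eqref{U}, $q$ has density proportional to $q^{n-1}(1+q^2)^{-(N+2)/2}$ on $(0,q_t]$.

\emph{Assertion (i).} The logarithmic derivative of the density of $\log q$ is $(n-(K+2)q^2)/(1+q^2)$. It decreases with $q$, so it is at least its value $\beta$ at $q_t$. As $Kq_t^2=Nh^2$,
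\[
\frac\beta K\ge\frac{n/N-3h^2}{K/N+h^2}\to\infty .
\]
Translating the density of $\log q$, we obtain
\[
\PP_J\big(q<(1-\eta/2)q_t\big)\le(1-\eta/2)^\beta\le\tfrac\eta2e^{-K/\eta}\le\tfrac\eta2e^{-Kx/\eta}.
\]
Next, $Y\ge\sqrt NH_r(\omega)$ and $Kx\le r\sqrt{2L}$. Lemma \ref{blocks}, applied with $\eta/2$, gives
\[
\PP_J\Big(Y<(1-\eta/2)\sqrt{2(1-\delta)L}\Big)\le2e^{-\eta^2(1-\delta)rL/32}\le\tfrac\eta2e^{-Kx/\eta}.
\]
Outside these two events, $X\ge(1-\eta)\sqrt{1-\delta}\,x$.

\emph{Assertion (ii).} Write $\omega=g/|g|$ with $g$ standard Gaussian in $V_J^\perp$, and let
\[
Y'=\max_i|\langle g,\psi_i\rangle|=Y|g|/\sqrt N.
\]
Each $\langle g,\psi_i\rangle$ has variance at most $1+\delta$. By (G3) and the Gaussian tail bound,
\[
\PP\big(Y'\le\sqrt{2(1+\delta)L}\big)\ge\big(1-e^{-L}/\sqrt L\big)^M\ge e^{-2r/\sqrt L}\ge e^{-\eta Kx/2}.
\]
The last step uses $r\le1+Kh\le2Kx/\eta$.

By (G1), $\PP(|g|<\sqrt N/(1+\eta))\le e^{-c'N}$ for some $c'>0$ depending on $\eta$. The probability in (ii) is thus at least $e^{-\eta Kx/2}-e^{-c'N}$. This suffices, because $\eta\le Kx\le K=o(N)$ implies
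\[
e^{-\eta Kx/2}-e^{-\eta Kx}\ge e^{-K}\big(1-e^{-\eta^2/2}\big)\ge e^{-c'N}.
\]

\emph{Assertion (iii).} Here $r=1$ and $L=\log M$. Since $Y$ and $|g|$ are independent, (G4) gives
\[
\EE Y=\sqrt N\,\EE Y'/\EE|g|\le(1+o(1))\sqrt{2(1+\delta)L}.\qedhere
\]
\end{proof}

\subsection{The correction to the union bound}

\begin{theorem}\label{high}
Let both norms be Euclidean, let $0<t<1$, and let $U$ and $x$ be given by \eqref{U} and \eqref{defx}.
\begin{itemize}
\item[(i)] For every $\delta\in(0,1)$ there is $c\in(0,1)$ with the following property. For every dictionary satisfying \eqref{rip}, if $K\le cN$ and $x\le c$, then
\[
e^{-Kx/c}\,U(t)\le p_K(t)\le e^{-cKx}\,U(t).
\]
\item[(ii)] For every $\varepsilon\in(0,1)$ there are $\delta,c\in(0,1)$ with the following property. For every dictionary satisfying \eqref{rip}, if $K\le cN$, then
\begin{align}
\Phi_K(x)^{1+\varepsilon}\,U(t)\le p_K(t)&\le\Phi_K(x)^{1-\varepsilon}\,U(t)&&\text{when }x\le1-\varepsilon,\label{below}\\
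p_K(t)&\ge1-\varepsilon&&\text{when }x\ge1+\varepsilon.\label{above}
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
The dictionary enters \eqref{below} only through its size $M$. The correction $-\log\Phi_K(x)$ has order $Kx$, so \eqref{below} covers corrections ranging from arbitrarily small ones to factors exponential in $K$. For small $x$, Lemma \ref{small} gives $-\log\Phi_K(x)=b_KKx\,(1+O(x))$.
\end{remark}

\begin{proof}
Fix $\eta\in(0,1/2)$ and put
\[
a_-=\frac{(1-\eta)\sqrt{1-\delta}}{1+\delta},\qquad a_+=\frac{(1+\eta)\sqrt{1+\delta}}{1-\delta}.
\]
We first bound each $\pi_J$, for $x\le1$ and $K/N$ small in terms of $\delta$ and $\eta$. By \eqref{avg}, bounds that are uniform in $J$ pass to $p_K(t)/U(t)$.

\emph{Upper bound.} Suppose that $0\le\Lambda\le Kx/\eta$ and $\Phi_G(a_-x)\le e^{-\Lambda}$. The function $\Phi_G$ is nonincreasing and at most $1$. By \eqref{sandwich} and Lemma \ref{resid}(i),
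\begin{equation}\label{up}
\pi_J\le e^{-\Lambda}+\eta e^{-Kx/\eta}(1-e^{-\Lambda})\le e^{-\Lambda}(1+\eta\Lambda)\le e^{-(1-\eta)\Lambda}.
\end{equation}

\emph{Lower bound.} By \eqref{sandwich}, Lemma \ref{resid}(ii)--(iii) and Lemma \ref{small}(i),
\begin{equation}\label{low}
\pi_J\ge\begin{cases}e^{-\eta Kx}\,\Phi_G(a_+x)&\text{if }Kx\ge\eta,\\[2pt]
1-\sqrt{1+\delta}\,a_+b_KKx&\text{if }Kx<\eta.\end{cases}
\end{equation}

\emph{Assertion (i).} Take $\eta=(1-\delta)/8$, so that $\sqrt2\,a_+\eta\le1/2$. By Lemma \ref{small}(ii), we may use \eqref{up} with $\Lambda=c_\delta a_-Kx$. This gives the upper bound. If $\sqrt2\,a_+x\le1/2$, then \eqref{low} and Lemma \ref{small}(i) give $\pi_J\ge e^{-(\eta+2\sqrt2a_+)Kx}$ in both cases.

\emph{Proof of \eqref{below}.} We take $\eta=\delta$, small in terms of $\varepsilon$. Implied constants depend only on $\varepsilon$. Then $a_\pm=1+O(\delta)$, and $a_+x\le y_0:=1-\varepsilon/2$. Put $\Lambda_*=-\log\Phi_K(x)$. By Lemma \ref{small}(ii)--(iii),
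\[
b_KKx\le\Lambda_*=O(Kx),\qquad-\log\Phi_G(a_\pm x)=(1+O(\delta))\Lambda_* .
\]
For $\delta$ small, $\Lambda=-\log\Phi_G(a_-x)$ is thus at most $Kx/\eta$, and \eqref{up} gives $-\log\pi_J\ge(1-O(\delta))\Lambda_*$.

The first case of \eqref{low} gives $-\log\pi_J\le(1+O(\delta))\Lambda_*$. In the second case $Kx<\delta$, so
\[
-\log\pi_J\le(1+O(\delta))\,b_KKx\le(1+O(\delta))\Lambda_*.
\]
Choose $\delta$ so that these $O(\delta)$ terms are at most $\varepsilon$, and then choose $c$.

\emph{Proof of \eqref{above}.} Put $L_0=\log(M/K)$. We have $r\ge K\min(1,h)$, and $x\ge1$ gives $1/h\le\sqrt{2L}$. Hence $L_0\le L\le L_0+\frac12\log(2L)$, so $L_0/L\to1$ as $K/N\to0$.

Apply Lemma \ref{blocks} with $J=\emptyset$, $\omega=d/|d|$, $\eta=\delta$, and $K$ in place of $r$. With probability at least $1-\varepsilon$, there is a set $S$ of $K$ indices such that
\[
|P_{V_S}\omega|^2\ge\frac{\langle\omega,\sum_{i\in S}\psi_i\rangle^2}{(1+\delta)K}\ge\frac{(1-\delta)^3}{1+\delta}\,\frac{2KL_0}N\ge\frac{2KL}{Nx^2}=\frac{1-t^2}{t^2}\ge1-t^2 .
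\]
The third inequality holds for $\delta$ and $c$ small, since $x\ge1+\varepsilon$. On this event, $\dist(d,V_S)\le\dist(\omega,V_S)\le t$.
\end{proof}

We can now say exactly when the leading term of \cite{MN} may be used.

\begin{corollary}\label{range}
Consider any sequence of Euclidean models with $K/N\to0$, $0<t<1$, and dictionaries satisfying \eqref{rip} with a fixed $\delta<1$. Put
\[
\Lambda_0=\frac t{\sqrt{1-t^2}}\sqrt{\frac{2K^3\log M}N}.
\]
\begin{itemize}
\item[(i)] $p_K(t)\sim U(t)$ if and only if $\Lambda_0\to0$.
\item[(ii)] $m_K(t)\sim\CK_Kt^{N-K}$ if and only if $t^2\big(K+K^3(\log M)/N\big)\to0$.
\item[(iii)] If moreover \eqref{rip} holds with $\delta\to0$, $K\to\infty$ and $\Lambda_0\to a<\infty$, then $p_K(t)/U(t)\to e^{-a\sqrt{2/\pi}}$.
\end{itemize}
\end{corollary}

\begin{proof}
We first check that $p_K(t)/U(t)$ is nonincreasing in $t$. With the notation of the proof of Lemma \ref{resid}, $d$ is a positive multiple of $\xi+q\omega$. Here $\xi$ is uniform in the unit ball of $V_J$, and $\xi,q,\omega$ are independent. If $V_J$ is nearest to $\xi+q\omega$, the triangle inequality shows that it is nearest to $\xi+q'\omega$ for $0\le q'\le q$. So each $\pi_J$ is nonincreasing in $t$, and \eqref{avg} applies.

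Note also that $Kx\le Kh\sqrt{2\log M}=\Lambda_0$, with equality when $Kh\le1$.

\emph{Assertion (i).} Sufficiency follows from Theorem \ref{high}(i). Conversely, suppose $\Lambda_0\ge c'$ along a subsequence, where $0<c'\le c$. Decrease $t$ until $\Lambda_0=c'$. Then $Kh\le1$ and $Kx=c'$, so the ratio is at most $e^{-cc'}$. By monotonicity, this also holds for the original $t$.

\emph{Assertion (ii).} By \eqref{U},
\[
\frac{m_K(t)}{\CK_Kt^n}=\frac{p_K(t)}{U(t)}\int_0^1ns^{n-1}(1-t^2s^2)^{K/2}ds .
\]
Both factors are at most $1$. The integral lies between $(1-t^2)^{K/2}$ and $\frac12+\frac12e^{-Kt^2/8}$, so it tends to $1$ if and only if $Kt^2\to0$. Combine this with (i).

\emph{Assertion (iii).} Eventually $Kh\le1$, so $x=\Lambda_0/K\to0$. By Lemma \ref{small}, $-\log\Phi_K(x)\to a\sqrt{2/\pi}$. Now apply \eqref{below}.
\end{proof}

\section{Conclusion and perspectives}

The leading term $\CK_Kt^{N-K}$ always overestimates the measure of the data having a $K$-sparse approximation. The loss has two sources.
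\begin{itemize}
\item The boundary of the data domain contributes $E_K$, which vanishes for smooth norms.
\item The competition between subspaces contributes $D_K$, which never vanishes. For nearly isometric dictionaries in high dimension, this competition produces the factor $\Phi_K(x)^{1+o(1)}$.
\end{itemize}

Several questions are not settled here.
\begin{itemize}
\item Theorem \ref{high} leaves out the transition window $x\approx1$ and the case where $K/N$ is not small.
\item For a fixed $\delta<1$ we obtain the order of the correction, but not its constant.
\item For general norms, Theorem \ref{bounds} shows that $K\Gamma_Kt\to0$ is sufficient for the leading term to be valid. A necessary and sufficient condition, like that of Corollary \ref{range}, remains to be found.
\end{itemize}

\end{document}
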